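# Predicting Every Determined Ranking in Polynomial Time in Recommender Systems of Fixed Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that users give numerical rankings to randomly chosen items, and that the full user-item matrix has a fixed rank $r$. A missing ranking is *determined* if all matrices of rank at most $r$ that fit the data agree on it. No algorithm can guarantee any other prediction. We show that, for every rational matrix, a polynomial-time algorithm finds exactly the determined rankings with high probability. No incoherence, conditioning or genericity is assumed. This holds as soon as the sampling time reaches any fixed fraction of the time needed to determine the whole matrix. If the row and column spaces contain no sparse vectors, it holds from a constant number of rankings per user and per item. We also find how many rankings the whole matrix requires: it becomes determined at the very ranking that removes the last local obstruction in the underlying random graph.**

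## I. INTRODUCTION

A recommender system sees a few rankings from each user and has to predict the others. Marbach [1] asked how many rankings *any* algorithm needs for this task. He worked in the model of [2], where users in the same class have the same ranking vector, and let an adversary choose the missing rankings. For classes that disagree on every item, he related the question to the connectivity of a random graph. He left open whether an algorithm can work with the minimal amount of data when ranking vectors overlap.

We study both questions for ranking matrices of fixed rank. A matrix with $C$ classes has rank at most $C$, whatever the overlap, but in a matrix of fixed rank every user may also have a different ranking vector. The connection with graphs is exact for rank one. If all rankings are nonzero, a missing ranking can be predicted if and only if its user and item are joined by a path of known rankings. The values play no role, and the prediction is easy to compute.

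For higher rank the values matter, and finding a completion from an arbitrary set of entries is NP-hard already for rank three [3]. We show that random sampling removes this difficulty. For every matrix of fixed rank, a polynomial-time algorithm recovers the matrix without a single ranking more than an unrestricted algorithm needs. Well before that point, it already makes every prediction that an unrestricted algorithm could guarantee.

The class model is the main tool. Modulo 2, a matrix of bounded rank has a bounded number of distinct rows. We can therefore learn the matrix one binary digit at a time, solving a problem with overlapping classes for each digit.

## II. PROBLEM FORMULATION

There are $N$ users and $I$ items. The rankings form an $N\times I$ rational matrix $M$ of rank $r\ge1$, with numerators and denominators at most $2^L$ in absolute value. Algorithms know $r$ and $L$. Throughout, $r$ is fixed, constants may depend on it, and polynomial time means polynomial in $N$, $I$ and $L$.

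Each entry of $M$ is revealed at the arrivals of its own Poisson process of rate one. By time $t$, each user has therefore ranked each item independently with probability $1-e^{-t}$, and distinct rankings appear in uniformly random order. Algorithms may use the arrival times, since these can be simulated from the revealed pairs. This sampling differs slightly from [1], where all users rank the same number of items.

A *completion* is a real matrix of rank at most $r$ that agrees with the revealed entries. An entry is *determined* if it has the same value in all completions, and $M$ is determined if it is the only completion. If an adversary picks a completion after the predictions are made, then the determined entries are the only ones that can be predicted correctly.

"With high probability" (w.h.p.) means with probability tending to 1 as $\min(N,I)\to\infty$, uniformly in $M$ and $L$. No relation between $N$ and $I$ is assumed.

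## III. RANDOM GRAPH MODEL

Let $G_t$ be the bipartite graph of the user-item pairs revealed by time $t$. Write $M_{ui}=\langle x_u,x_i\rangle$, with a vector $x_v\in\mathbb Q^r$ for each vertex $v$.

A *basis* is a set of $r$ vertices on one side whose vectors are independent. A *support* is the set of vertices $v$ on one side with $\langle f,x_v\rangle\ne0$, for some nonzero $f\in\mathbb R^r$. Equivalently, it is the support of a nonzero vector in the column or row space of $M$. The vertices on one side whose vectors lie outside a given proper subspace form a support, as one sees by taking a generic $f$ orthogonal to that subspace.

Let $w_U$ and $w_I$ be the smallest sizes of a support of users and of a support of items, and put
$$t_*=\max\Big\{\frac{\log N}{w_I},\ \frac{\log I}{w_U}\Big\}.$$

**Lemma 1:** Let $A$ be a set of users and $B$ a set of items, each containing a basis. If a matrix $(\langle y_u,y_i\rangle)$ with $y_v\in\mathbb R^r$ agrees with $M$ on $A\times B$, then after a change of coordinates $y_v=x_v$ on $A\cup B$.

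*Proof:* The two bases index a nonsingular submatrix, so we can arrange that $y=x$ on the basis of users. The entries in these rows force $y=x$ on $B$. The basis of items then forces $y=x$ on $A$. ■

Call a vertex set $H$ *solved* if it contains a basis of each side, all entries between its users and items are determined, and we have computed its vectors $x_v$ in some rational coordinates. By Lemma 1, every completion has a factorization that equals $x$ on $H$. Hence a vertex with a basis among its neighbours in $H$ can be added to $H$ by solving $r$ linear equations.

We often use the following *scanning argument*. Let vertices arrive at Poisson times, and keep an arrival if it enlarges the span of the basis under construction. Let $Q_k(a)$ be the probability that a Poisson variable of mean $a$ is less than $k$. If arrivals are kept at rate at least $\rho$ until $k$ have been kept, then the probability of keeping fewer than $k$ by time $t$ is at most $Q_k(\rho t)$.

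A vertex is *deficient* if its neighbours contain no basis. Let $\tau$ be the first time at which $G_t$ has no deficient vertex.

**Lemma 2:** $M$ is not determined before time $\tau$. Moreover $\tau/t_*\to1$ in probability, and w.h.p. $\tau>(\log I-\log\log I)/w_U$.

*Proof:* If $v$ is deficient, adding to $x_v$ a nonzero vector orthogonal to the vectors of its neighbours gives a second completion. A vertex with no neighbour in a fixed smallest support is deficient, so
$$\Pr(\tau\le t)\le\min\{\exp(-Ne^{-tw_I}),\ \exp(-Ie^{-tw_U})\}.$$
Scanning gives $\Pr(\tau>t)\le NQ_r(tw_I)+IQ_r(tw_U)$. These two bounds imply the claims. ■

**Lemma 3:** Select vertices on one side independently with probabilities $q_v$. Suppose that $\sum_{v\in S}q_v\ge\mu$ for every support $S$ on that side. With probability at least $1-e^{-\mu/16}$, the selected vertices contain $\lfloor\mu/(4r)\rfloor$ disjoint bases.

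*Proof:* Let $v$ arrive at rate $q_v$ during $[0,1]$. It then appears with probability at most $q_v$. Build bases one after another without reusing vertices. While fewer than $\mu/4$ vertices have been used, arrivals are kept at rate at least $\mu/2$. A Poisson variable of mean $\mu/2$ is less than $\mu/4$ with probability at most $e^{-\mu/16}$. ■

## IV. MAIN RESULTS

The first theorem applies both below and above the time $t_*$.

**Theorem 1:** Fix $r$ and $\zeta>0$. There is a randomized polynomial-time algorithm with the following property. Let $M$ be any rational matrix of rank $r$, and let $t_0\ge\zeta t_*$. Given $t_0$ and the rankings revealed by time $t$, the algorithm lists exactly the entries that are determined at time $t$, with their values. W.h.p. it is correct for all $t\ge t_0$ simultaneously.

For a single data set one takes $t_0=t$, so $t_*$ need not be known. The second theorem shows that the lower bound of Lemma 2 is exact.

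**Theorem 2:** For every rational matrix $M$ of rank $r$, w.h.p. $M$ becomes determined exactly at time $\tau$, and a polynomial-time algorithm recovers it from the rankings revealed by that time.

The average number of rankings per user that $M$ requires is thus $(1+o(1))I(1-e^{-t_*})$, with or without a restriction to polynomial time. If all $r\times r$ minors are nonzero, then $\tau$ is simply the time at which every user and every item has $r$ rankings.

Call $M$ *$\delta$-spread* if $w_U\ge\delta N$ and $w_I\ge\delta I$. This condition is unaffected by rescaling rows and columns by nonzero factors. It holds with $\delta=1/2$ when all $r\times r$ minors are nonzero and $N,I\ge2r$. It holds with $\delta=1/(\mu r)$ when $M$ is $\mu$-incoherent. For such matrices, a linear number of rankings is enough for the conclusion of Theorem 1.

**Theorem 3:** There are a constant $C_r$ and a polynomial-time algorithm with the following property. Let $M$ be $\delta$-spread of rank $r$, and reveal each entry independently with probability $p$, where
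$$p\min(N,I)\ge C_r\delta^{-128}.$$
Given $p$, $\delta$ and the revealed entries, the algorithm lists exactly the determined entries and their values, with probability $1-O(1/(N+I))$.

Section VI recovers most entries of an arbitrary matrix. Section VII proves Theorem 3. Section VIII locates a spread submatrix inside an arbitrary matrix, and Section IX uses it to prove Theorems 1 and 2.

## V. RELATED WORK

Efficient exact completion was established by Candès and Recht [4] and by Keshavan, Montanari and Oh [5] under incoherence assumptions. Recent work [6], [7] obtains the optimal order $\mu rn\log n$ for $\mu$-incoherent $n\times n$ matrices. These results allow growing rank, but they are optimal only up to constants and only for the worst matrix in the class. Rescaling one row can make $\mu$ of order $n/r$ without changing which entries are determined. Chen et al. [8] treat coherent matrices by adapting the sampling probabilities to the matrix.

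The closest algorithmic work is by Kelner, Li, Liu, Sidford and Tian [9]. They approximate any low-rank matrix on an unknown 99% of its rows and columns, using a nearly linear number of samples that grows with the required precision. Their full recovery results need regularity assumptions. Proposition 1 below is a partial completion statement of this kind. It follows their plan of alternating a step that loses some rows and columns with a step that repairs them.

Uniqueness for *generic* matrices was studied by Singer and Cucuringu [10], and entry by entry by Király, Theran and Tomioka [11]. Lew, Nevo, Peled and Raz [12] proved a hitting-time theorem for generic graph rigidity. Hamaguchi and Tanigawa [13] adapted their method to generic tensors. These results do not cover every matrix, and do not give polynomial-time recovery at the threshold.

Several of our techniques come from other settings. Digit-by-digit lifting is classical for linear systems [14]. Lemma 6 is a 2-adic analogue of the rescalings of Forster [15] and Cohen et al. [16]. The semidefinite program in Section VI is the max-norm method of [17], [18]. Section VII follows the strategy of Alon and Kahale [19] for planted colouring, which corrects an approximate solution on a core and then solves the small remaining components exhaustively.

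## VI. RECOVERING MOST RANKINGS ONE DIGIT AT A TIME

Let $e(X,Y)$ be the number of edges between a set $X$ of users and a set $Y$ of items. A graph is *$\lambda$-uniform* with density $p$ if
$$\big|e(X,Y)-p|X||Y|\big|\le\lambda pNI\quad\text{for all }X,Y.$$
Suppose edges appear independently with probability $p$, and $p\min(N,I)\ge20/\lambda^2$. The Chernoff bound and a union bound show that the graph is $\lambda$-uniform with probability at least $1-e^{-(N+I)}$.

In a $\lambda$-uniform graph, every item set $Y$ and every $\beta>0$ satisfy
$$\#\{u:\ |e(\{u\},Y)-p|Y||\ge\beta pI\}\le2\lambda N/\beta. \tag{1}$$
The same holds with the sides exchanged.

**Proposition 1:** Let $0<\varepsilon<1$ and $\lambda=c_r\varepsilon^{32}$, where $c_r>0$ is a small constant. Given the entries of a rational matrix $M$ of rank at most $r$ on a $\lambda$-uniform graph, we can compute in polynomial time a rational matrix of rank at most $r$ that equals $M$ outside $\varepsilon N$ rows and $\varepsilon I$ columns.

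In the next two lemmas, $R$ is a field or $\mathbb Z/2^k$. For the algorithmic statements the field is $\mathbb Q$. A matrix over $R$ has *rank at most $s$* if it is a product of two matrices with inner dimension $s$.

**Lemma 4:** Any family of vectors in $R^s$ contains at most $s$ members that generate the others. The same holds for any family of rows of a matrix of rank at most $s$. Consequently:

(a) If each row in such a family has at most $z$ nonzero entries, then all of them vanish outside a common set of at most $sz$ columns.

(b) Given linear equations in $r$ unknowns, a *best fit*, meaning a vector that satisfies as many as possible, can be found by trying one solution of each solvable subsystem of at most $r$ equations.

*Proof:* For fields the first claim is clear. A subgroup $\Lambda$ of $(\mathbb Z/2^k)^s$ has $|\Lambda/2\Lambda|\le2^s$, and elements that generate $\Lambda/2\Lambda$ also generate $\Lambda$. The claim passes to rows through the left factor of the matrix, and (a) follows.

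For (b), consider the equations satisfied by an optimal vector. Choose at most $r$ whose coefficient vectors generate the others. Every solution of these satisfies all of them. ■

**Lemma 5:** Suppose we are given a matrix $F$ that differs in at most $\eta NI$ entries from an unknown matrix $M'$ of rank at most $r$ over $R$. In polynomial time we can find a factored matrix of rank at most $r$ that equals $M'$ outside an $O(\eta^{1/4})$ fraction of the rows and columns.

*Proof:* For every $r$-tuple of rows of $F$, compute a best fit to each row of $F$ by a combination of the tuple. Let $\hat M$ be the resulting matrix that has the fewest disagreements with $F$.

All but $\sqrt\eta N$ rows of $F$ have at most $\sqrt\eta I$ errors. Among these, choose $r$ whose true versions generate the true versions of the others. This tuple fits each such row with at most $(r+1)\sqrt\eta I$ disagreements. Hence $\hat M-M'$ has $O(\sqrt\eta)NI$ nonzero entries. All but $O(\eta^{1/4})N$ of its rows have at most $\eta^{1/4}I$ nonzero entries, and Lemma 4(a) applies to them. ■

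A few rows may carry digits about which the other rows say nothing. The next lemma removes this effect by rescaling a small fraction of the rows.

**Lemma 6:** Let $Z$ have rank at most $s$ over $\mathbb Z/2^k$, with rows $Z_u$, and let $\alpha>0$. There are integers $e_u\ge0$, at most $s\alpha N$ of them positive, such that deleting fewer than $\alpha N$ of the vectors $2^{e_u}Z_u$ never changes the group $\Lambda$ that they generate.

*Proof:* Choose the exponents to minimize $\sum_ue_u+\alpha N\log_2|\Lambda|$.

Lowering every positive exponent by one gives a group $\Lambda'$ with $2\Lambda'\subseteq\Lambda$. Thus $|\Lambda'|\le2^s|\Lambda|$, and minimality shows that at most $s\alpha N$ exponents are positive.

Now raise fewer than $\alpha N$ exponents by one. The group cannot shrink, since its order would be at least halved and the objective would fall. If $\Lambda_0$ is generated by the unchanged vectors, it follows that $\Lambda=\Lambda_0+2\Lambda$. Iterating gives $\Lambda=\Lambda_0+2^k\Lambda=\Lambda_0$. ■

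**Lemma 7:** Let $Z$ have rank at most $2r$ over $\mathbb Z/2^k$. Suppose that in a $\lambda$-uniform graph, $Z$ is nonzero on at most $2\beta pI$ edges at each user. Then $Z$ vanishes outside $O(\lambda/\beta)N$ rows and $6r\beta I$ columns.

*Proof:* Apply Lemma 6 to the columns with $\alpha=3\beta$, and let $\Lambda$ be the resulting group. There are fewer than $4^r$ nonzero homomorphisms $\chi:\Lambda\to\mathbb Z/2$. Each is nonzero on a set $Y_\chi$ of at least $3\beta I$ rescaled columns. Otherwise, deleting these columns would leave generators of $\Lambda$ inside the kernel of $\chi$.

Suppose coordinate $u$ is not identically zero on $\Lambda$. Its image is a nonzero cyclic group, which maps onto $\mathbb Z/2$. The composition is a homomorphism $\chi$ such that $Z_{ui}\ne0$ for all $i\in Y_\chi$. Thus $u$ has at most $2\beta pI$ neighbours in $Y_\chi$. By (1), there are at most $4^r\cdot2\lambda N/\beta$ such users. Every other row vanishes on all columns that were not rescaled. ■

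*Proof of Proposition 1:* The entries of $2^LM$ have odd denominators. Such fractions form a principal ideal domain, so $2^LM$ factors over it with inner dimension $r$. Let $\bar M$ be its reduction modulo $2^P$, where $P=3L+2$.

Let $\beta$ be a small constant times $\varepsilon^4$, and choose $c_r$ so that $\lambda/\beta^8$ is a sufficiently small constant. Apply Lemma 6 with $\alpha=8r\beta$ to the rows of $\bar M$, and separately to its columns. This gives exponents $e_u$ and $f_i$, which are used only in the analysis.

An *estimate of level $k$* consists of exponents $e'_u,f'_i\in\{0,\dots,P\}$ and a factored matrix $\hat M$ of rank at most $r$ over $\mathbb Z/2^k$. It has *losses* $(a,b)$ if, outside $aN$ bad users and $bI$ bad items,
$$e'_u\le e_u,\qquad f'_i\le f_i,\qquad 2^{e'_u+f'_i}\bar M_{ui}\equiv\hat M_{ui}\pmod{2^k}.$$
The zero estimate has level 0 and no losses. We show how to pass from level $k$ to level $k+1$ while keeping losses $(\beta,\beta)$. The same edges are used at every level.

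*Repair.* Suppose the losses are $(a,b)$, with $a<\alpha$ and $b>0$. For each user $u$, find the least exponent $e'_u$ such that some combination of the $r$ rows of the right factor of $\hat M$ matches $2^{e'_u+f'_i}\bar M_{ui}$ on all but at most $2bpI$ edges at $u$. This can be done by Lemma 4(b), and the exponent $k$ always works. Make that combination the new row of $\hat M$.

For a user that was good, the vector $(2^{e_u+f'_i}\bar M_{ui})_i$ agrees with such a combination on all good items. By Lemma 6, the same is then true for *every* user. By (1), all but $2\lambda N/b$ users have at most $2bpI$ edges to bad items, and these users obtain $e'_u\le e_u$. Lemma 7, applied to $(2^{e'_u+f'_i}\bar M_{ui})-\hat M$, now shows that the new losses are
$$\big(O(\lambda/b),\ 7rb\big).$$

Starting from $(\beta,\beta)$, one repair gives losses at most $(\sqrt\lambda,7r\beta)$. Since $7r\beta<\alpha$, we may repair again with the sides exchanged, using $\sqrt\lambda$ in place of $b$. Both losses are then $O(\sqrt\lambda)$.

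*The next digit.* Lift the factors of $\hat M$ to $\mathbb Z/2^{k+1}$, and put $M'=(2^{e'_u+f'_i}\bar M_{ui})\bmod2^{k+1}$. On the good submatrix, $M'-\hat M=2^kZ$ for a 0-1 matrix $Z$. By Lemma 4, $Z$ has at most $4^r$ distinct rows. These are the user classes for the current digit.

Extend $Z$ by zeros. Using class indicator vectors for the users, we can write $Z_{ui}$ as the inner product of a user vector of norm at most 1 and an item vector of norm at most $2^r$. On each edge we know the top binary digit $z_{ui}$ of $(M'-\hat M)_{ui}$. By uniformity, it equals $Z_{ui}$ on all but $O(\sqrt\lambda)pNI$ edges.

Minimize $\sum_{\rm edges}(Z'_{ui}-z_{ui})^2$ over real matrices $Z'$ that have a factorization, in any dimension, with these norm bounds. This is a semidefinite program, and we solve it to additive error $\lambda pNI$. Since $Z$ is feasible,
$$\sum_{\rm edges}(Z'_{ui}-Z_{ui})^2=O(\sqrt\lambda)pNI.$$

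Grothendieck's inequality (see [20]) states that, for any real matrix $A$ and any vectors $y_v$ of norm at most 1,
$$\Big|\sum_{u,i}A_{ui}\langle y_u,y_i\rangle\Big|\le8\max_{X,Y}\Big|\sum_{X\times Y}A_{ui}\Big|.$$
By taking tensor squares, the numbers $(Z'_{ui}-Z_{ui})^2$ are inner products of vectors of norm $O(1)$. Apply the inequality to the adjacency matrix with $p$ subtracted from every entry. It gives $\sum_{u,i}(Z'_{ui}-Z_{ui})^2=O(\sqrt\lambda)NI$.

Rounding $Z'$ therefore yields $M'$ on all but $O(\sqrt\lambda)NI$ entries. Lemma 5 then gives an estimate of level $k+1$ whose losses are $O(\lambda^{1/8})\le\beta$.

*Termination.* At level $P$, outside an $O(\beta)$ fraction of the rows and columns, we have $e_u=f_i=0$ and hence $\hat M_{ui}=\bar M_{ui}$. A fraction with numerator at most $2^{2L}$ in absolute value and odd denominator at most $2^L$ is determined by its residue modulo $2^P$, and the Euclidean algorithm finds it. We thus obtain all but $O(\beta)NI$ entries of $M$. Lemma 5 over $\mathbb Q$ finishes the proof. There are $O(L)$ levels, and each takes polynomial time. ■

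## VII. THE SPREAD CASE

Assume the hypotheses of Theorem 3, with $C_r$ large. Put
$$n=N+I,\quad E=pNI,\quad K=C_r\delta^{-128},\quad\gamma=\frac{\delta}{32r},\quad\varepsilon=\frac{\gamma^2}{100}.$$
Give each vertex $v$ a weight $d_v$ equal to its expected degree, and let $D(S)$ be the weight of a set $S$. Each side has weight $E\ge Kn/2$, and $\max(K,E/n)\le d_v\le\varepsilon E$.

Call $v$ *weak* if its neighbours do not contain at least $4\gamma d_v$ disjoint bases. By Lemma 3, this has probability at most $e^{-2\gamma d_v}$. These events are independent for vertices on the same side.

**Lemma 8:** With probability $1-O(1/n)$, the following hold.

(a) Proposition 1 applies with accuracy $\varepsilon/2$.

(b) The weak vertices have total weight at most $\varepsilon E$.

(c) Every set $S$ with $D(S)\le3\varepsilon E$ spans at most $\gamma D(S)/8$ edges.

(d) Every completion agrees with $M$ outside rows and columns of total weight at most $\varepsilon E$.

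*Proof:* Part (a) follows from the choice of $K$. For (b), a given set of weight at least $\varepsilon E/2$ on one side is entirely weak with probability at most $e^{-\gamma\varepsilon E}$. There are at most $2^n$ such sets.

For (c), let $D(S)=zE$, where $1/n\le z\le3\varepsilon$. The expected number of edges in $S$ is at most $z^2E/4$. Hence (c) fails for $S$ with probability at most
$$(2ez/\gamma)^{\gamma zE/8}\le z^{\gamma Kzn/32}.$$
Such a set has at most $zn$ vertices, so there are at most $(e/z)^{zn}\le z^{-2zn}$ choices for it. Finally, $z^{zn}\le1/n$, and $z$ takes at most $n^2$ values.

For (d), we use the fact that $m$ quadratic polynomials in $k$ variables have at most $\binom{2m+k}{k}$ zero patterns [21]. It implies that the sets of nonzero positions of real matrices of rank at most $2r$ form a family of VC dimension $O(n)$. By the net theorem [22], $O(n\eta^{-1}\log(1/\eta))$ random positions meet every such set of density at least $\eta$, with probability at least $1-e^{-n}$. Take $\eta=\varepsilon^2/(8r)$. Our graph has enough edges, and given their number they form a uniform subset.

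The difference between $M$ and any completion vanishes on the edges, so it has fewer than $\eta NI$ nonzero entries. At most $\varepsilon N/2$ of its rows have more than $\varepsilon I/(4r)$ nonzero entries. By Lemma 4(a), the other rows vanish outside $\varepsilon I/2$ columns. ■

**Proposition 2:** With probability $1-O(1/n)$, we can compute in polynomial time a solved set $H$ that contains at least half of every support, and whose complement induces components with at most $\log n$ vertices.

*Proof:* Assume the conclusions of Lemma 8. Start with the weak vertices, and repeatedly add a vertex $v$ that has at least $\gamma d_v$ neighbours in the current set. Let $F$ be the final set.

At each stage, the number of edges spanned is at least $\gamma$ times the added weight. By (c), the weak vertices carry at least $7/8$ of the weight, as long as that weight is at most $3\varepsilon E$. Since one step adds at most $\varepsilon E$, induction gives $D(F)\le2\varepsilon E$. The same count shows that weak vertices carry at least $7/8$ of the weight of each component of $F$.

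*The components of $F$ are small.* Consider sets with $a\ge1$ users and $b\ge1$ items. They have size $s=a+b$ and weight $D=p(aI+bN)\ge Ks$. The expected number of trees in the graph that span such a set is
$$\binom Na\binom Ib a^{b-1}b^{a-1}p^{s-1}\le\frac1p\,\frac{(pNb)^a}{a!}\,\frac{(pIa)^b}{b!}\le n(4/\gamma)^se^{\gamma D/4}.$$
If the set is a component of $F$, its weak vertices on one of the sides have weight at least $D/4$. Conditioning on the tree edges can only make weakness less likely. The conditional probability of such a weak subset is therefore at most $2^se^{-\gamma D/2}$. The product of the two bounds is at most $ne^{-4s}$. Summing over $a,b$ with $s>\log n$ gives $O(1/n)$.

*Correction.* Factor the output of Proposition 1 as $(\langle y_u,y_i\rangle)$. Its correct rows and columns contain bases, because $\varepsilon<\delta$. By Lemma 1, we may choose the coordinates of $x$ so that $y_v=x_v$ outside a set of weight at most $\varepsilon E$. Call $v$ *wrong* if $y_v\ne x_v$.

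In each round, simultaneously replace every $y_v$ by a best fit to the equations given by the edges at $v$ and the current vectors of its neighbours. Let $W$ be the set of wrong vertices outside $F$. Suppose $v\notin F$ has fewer than $\gamma d_v$ neighbours in $W$. It then has fewer than $2\gamma d_v$ wrong neighbours, so $x_v$ violates fewer than $2\gamma d_v$ equations. Any other vector violates an equation in each basis of correct neighbours, and there are more than $2\gamma d_v$ disjoint bases of this kind. Thus $v$ is correct after the round.

Let $W'$ be any subset of the wrong vertices outside $F$ after the round. Then $W\cup W'$ spans at least $\gamma D(W')/2$ edges. Whenever (c) applies to this union, it gives $D(W')\le D(W)/3$. Adding vertices to $W'$ one at a time shows that (c) always applies. After $O(\log n)$ rounds, all vertices outside $F$ are correct. Each round multiplies bit lengths by $O(1)$, so they remain polynomial.

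*Verification.* Let $H$ be the largest set with the following property. For every $v\in H$ and every $f\ne0$, at least $\gamma d_v$ neighbours $v'\in H$ of $v$ satisfy
$$\langle y_v,y_{v'}\rangle=M_{vv'}\quad\text{and}\quad\langle f,y_{v'}\rangle\ne0.$$
We find $H$ by repeatedly deleting violating vertices. To test a vertex, it suffices to examine the subspaces spanned by fewer than $r$ of its neighbours' vectors. The complement of $F$ has the property, so $H$ contains it. Since $2\varepsilon\le\delta/2$, the set $H$ contains at least half of every support.

If $v\in H$ is wrong, take $f=y_v-x_v$. All the neighbours supplied by the property must then be wrong. So the wrong vertices of $H$ form a set $S\subseteq F$ that spans at least $\gamma D(S)/2$ edges. By (c), $S$ is empty.

Finally, by (d) and Lemma 1, any completion has vectors $x'_v$ that equal $x_v$ outside a set of weight at most $\varepsilon E$. The same argument with $f=x'_v-x_v$ shows that $x'=x$ on $H$. Hence $H$ is solved. ■

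We also need Renegar's theorem [23]. It decides an existential sentence over the reals, with $m$ polynomials of degree at most $d$ in $k$ variables, in time $(md)^{O(k)}$ times a polynomial in the length of the sentence. Using two copies of the variables, we can test whether an inner product is constant on the solutions of a system. In our applications a constant value is an entry of $M$, so bisection and continued fractions find it with $O(L)$ further tests.

*Proof of Theorem 3:* Take $H$ from Proposition 2. The completions are obtained by fixing the vectors on $H$ and solving the edge equations separately for each component of its complement. A given entry involves at most two components, and hence $O(\log n)$ unknowns. By summing squares, their equations become a single equation of degree at most four. Renegar's theorem now decides in polynomial time whether the entry is determined, and finds its value if it is. ■

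## VIII. FINDING A SPREAD SUBMATRIX

Now let $M$ be arbitrary and let $t_0\ge\zeta t_*$. Constants may also depend on $\zeta$. Divide $[0,t_0]$ into $11r^2$ *batches* of length $h$. The batches give independent random graphs with edge probability $p=1-e^{-h}$. With $c=\zeta/(11r^2)$ we have
$$hw_I\ge c\log N,\qquad hw_U\ge c\log I. \tag{2}$$

**Proposition 3:** Without using the last batch, we can w.h.p. compute in polynomial time a solved set $H$ that contains at least half of every support.

The difficulty is that some supports may be very small, and we do not know where they are. Put $\ell=\log\log\min(N,I)$, $\eta=1/\ell$ and $K=\ell^{65}$. In the next two lemmas assume that $h<\ell$. Then $p\ge h/(2\ell)$, so for large $N$ and $I$,
$$pw_I\ge(\log N)/\ell^2,\qquad pw_U\ge(\log I)/\ell^2. \tag{3}$$
Both right-hand sides grow faster than any fixed power of $\ell$. Both lemmas also hold with the sides exchanged.

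**Lemma 9:** Let $X$ be a set of users with $p|X|\ge K\log I$. From $2r+1$ fresh batches we can w.h.p. compute a set $J$ of at most $K/p$ items, and an estimate of $M$ on $X\times J^c$ in which all but $o(|X|)$ rows are entirely correct.

*Proof:* We maintain items $j_1,\dots,j_k$ with independent vectors, and estimates $g_1,\dots,g_k\in\mathbb Q^X$ of their columns. Each estimate has at most $\eta|X|$ errors. Initially $k=0$.

Take a fresh batch. For each item $i$, use Lemma 4(b) to fit its rankings from $X$ by a combination of $g_1,\dots,g_k$. Accept $i$ if at most $2r\eta p|X|$ of these rankings are missed. Let $J$ be the set of rejected items. W.h.p. the following two statements hold for all items.

First, $i$ is accepted if $x_i$ lies in the span of $x_{j_1},\dots,x_{j_k}$. Indeed, the true coefficients give a combination with at most $r\eta|X|$ errors. By the Chernoff bound, rejection has probability at most $e^{-r\eta p|X|/3}\le I^{-2}$.

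Second, an accepted combination has at most $4r\eta|X|$ errors on $X$. Each candidate is specified by a sampled set of at most $r$ users, on which it has no errors. Its erroneous positions are sampled independently of that set. So the probability of accepting a candidate with more errors is at most
$$(1+p|X|)^re^{-r\eta p|X|/2}\le I^{-2}.$$

If $|J|>K/p$, apply Proposition 1 with accuracy $\eta$ to $X\times J$, using a fresh batch. Choose $j_{k+1}$ uniformly from $J$, and let $g_{k+1}$ be its estimated column. The first statement gives independence of the vectors, and w.h.p. the new column has at most $\eta|X|$ errors. Then repeat the test. At most $r$ items can be chosen in this way.

If $|J|\le K/p$, stop. The error vectors of the accepted columns lie in a space of dimension at most $2r$. By the second statement and Lemma 4(a), they all vanish outside $8r^2\eta|X|$ users. ■

**Lemma 10:** From $r(2r+2)$ fresh batches we can w.h.p. compute a set $X$ of users such that $p|X|\ge(\log I)/\ell^{O(1)}$ and every support of users has density at least $\delta=1/(32r^2K\ell^2)$ in $X$.

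*Proof:* We maintain users $u_1,\dots,u_k$ with independent vectors, whose rows are known exactly outside a set $J$ of at most $kK/p$ items. Initially $k=0$, and we stop if $k=r$.

For $k<r$, let $\bar X_k$ be the set of users whose vectors lie outside the span of $x_{u_1},\dots,x_{u_k}$. It is a support. Take a fresh batch, and let $X_k$ be the set of users whose rankings outside $J$ match no combination of the known rows. Then $X_k\subseteq\bar X_k$. Moreover, a user of $\bar X_k$ belongs to $X_k$ if it ranks a basis outside $J$.

By (3), $|J|\le w_I/2$. By Lemma 3, each user of $\bar X_k$ is therefore missed with probability at most $q=\exp(-(\log N)/(32\ell^2))$. Markov's inequality gives w.h.p.
$$|\bar X_k\setminus X_k|\le\sqrt q\,|\bar X_k|. \tag{4}$$
In particular $|X_k|\ge w_U/2$.

If $p|X_k|<K\log I$, stop. Otherwise apply Lemma 9 to $X_k$, add its exceptional items to $J$, and choose $u_{k+1}$ uniformly from $X_k$. W.h.p. its estimated row is correct. By Lemma 4(a), the supports of density less than $\eta$ in $X_k$ together cover at most $r\eta|X_k|$ of its users. So w.h.p. $u_{k+1}$ lies in none of them.

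Consider any support $S$ of users when the process stops. If $S$ contains a chosen user $u_{j+1}$, it has density at least $\eta$ in $X_j$. Otherwise $k<r$ and $S\subseteq\bar X_k$. In that case the stopping rule and (3) give $|X_k|\le K\ell^2w_U$, and (4) gives $|S\cap X_k|\ge w_U/2$. Thus every support has density at least $\delta_0=1/(2K\ell^2)$ in one of the at most $r$ sets $X_j$.

Let $m=\min_j|X_j|\ge w_U/2$. Form $X$ by selecting each user $u\in\bigcup_jX_j$ independently with probability $\max\{m/|X_j|:u\in X_j\}$. W.h.p. $|X|\le2rm$. By Lemma 3, w.h.p. $X$ contains at least $\delta_0m/(8r)$ disjoint bases. Every support meets every basis, so both claims follow. ■

*Proof of Proposition 3:* We first find a solved set $H_0$ such that $h|H_0\cap S|\to\infty$ uniformly over all supports $S$.

If $h\ge\ell$, then w.h.p. a fixed nonsingular $r\times r$ submatrix is fully revealed in the first batch. Find such a submatrix by exhaustive search, and let $H_0$ consist of its users and items.

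If $h<\ell$, apply Lemma 10 to both sides, obtaining $X$ and $Y$. The submatrix on $X\times Y$ has rank $r$ and is $\delta$-spread. Also, $p\min(|X|,|Y|)$ exceeds $C_r\delta^{-128}$. Apply Proposition 2 to this submatrix with a fresh batch. The resulting set $H_0$ is solved for $M$ as well, because a completion of $M$ restricts to a completion of the submatrix. For every support $S$,
$$h|H_0\cap S|\ge p\delta\min(|X|,|Y|)/2\to\infty.$$

In either case, take one more batch and add to $H_0$ every vertex that has a basis among its neighbours in $H_0$. Call the result $H$. By scanning, vertices are left out independently, each with probability at most some $q=o(1)$.

On each side, the supports of size at most $z$ lie in a common set of at most $rz$ vertices. The complement of such a support is closed under linear span and contains all other vertices of that side. It is therefore specified by at most $r$ vertices of the common set. Hence the probability that $H$ misses more than half of some support is at most
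$$2\sum_{z\ge1}(rz+1)^r2^zq^{z/2}=o(1).\qquad■$$

## IX. THE GENERAL CASE

By symmetry assume that $I\le N$, and take $H$ from Proposition 3. For $v\notin H$, let $\Pi_v$ be the span of the vectors of its neighbours in $H$ in the last batch. Let $S_v$ be the set of vertices on the other side whose vectors lie outside $\Pi_v$. Since $H$ contains half of every support, scanning gives
$$\Pr(|S_v|\ge z)\le Q_r(hz/2)\qquad(z>0). \tag{5}$$

Call an item *open* if it lies outside $H$. Call a user $u$ *open* if it lies outside $H$ and $S_u\ne\emptyset$. The vertices that are not open form a solved set, which we can compute.

Whether a user outside $H$ is open depends only on its last-batch edges to $H$. We may therefore condition on the earlier batches and on all arrivals, at all times, at items outside $H$. By (2) and (5), users are then still open independently, each with probability at most $N^{-c/3}$. Put $s=\lceil6/c\rceil$.

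**Lemma 11:** W.h.p. $M$ is determined at time $\tau$.

*Proof:* Use the construction above with $t_0=t_*/2$. By Lemma 2, w.h.p. $\tau$ exceeds both $t_0$ and $t'=(\log I-\log\log I)/w_U$.

Let $\Gamma_0$ be the union of the supports of users that have size at most $\log I$. It has at most $r\log I$ elements, so w.h.p. none of them is open.

For each item $i$, scan its arrivals from time 0 and build bases one after another, never reusing a user outside $\Gamma_0$. The first basis is finished when $i$ ceases to be deficient, and hence by time $\tau$. Until $s$ bases are finished, arrivals are kept at rate at least $w_U(1-rs/\log I)$. Indeed, a support of size at most $\log I$ is fully available, while a larger one loses at most $rs$ users.

Call $i$ *slow* if it has fewer than $s$ finished bases at time $t'$. Then
$$\Pr(i\text{ is slow})\le Q_{rs}(\log I-\log\log I-rs)\le(\log I)^{O(1)}/I.$$

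Call a basis *spoiled* if it contains an open user outside $\Gamma_0$. Under the conditioning described above, the bases of an item outside $H$ are spoiled independently, each with probability at most $rN^{-c/3}$. Consider the items outside $H$ whose first $s$ bases are all spoiled, or which are slow and have a spoiled first basis. Their expected number is at most
$$I\,(rN^{-c/3})^s+rN^{-c/3}(\log I)^{O(1)}=o(1).$$

Thus w.h.p., by time $\tau$, every open item has been ranked by a basis of users that are not open. All items can be added to the solved set. No user is deficient at time $\tau$, so all users can be added as well. ■

Before time $\tau$, the open vertices may form a large connected graph. The next proof shows that each entry nevertheless depends on only a bounded number of open users.

*Proof of Theorem 1:* Let $t_1=\max(t_0,2t_*)=O(h)$. Let $\Gamma$ be the union of all supports, on both sides, of size less than $6(\log N)/h$. By Lemma 4(a), $|\Gamma|=O((\log N)/h)$. By (5) and the Chernoff bound, w.h.p. the following hold:

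- $S_v\subseteq\Gamma$ for every $v\notin H$.
- Every vertex has at most $\Delta=O(\log N)$ neighbours in $\Gamma$ in the graph $G_{t_1}$.

For $v,v'\notin H$, draw an arc $v\to v'$ if $vv'$ is an edge of $G_{t_1}$ and $v'\in\Gamma$. The arcs are fixed by our conditioning. For an open vertex $v$, let $W(v)$ be the set reachable from $v$ along arcs through open vertices, including $v$ itself. For other vertices put $W(v)=\emptyset$.

If $W(v)$ contains at least $s$ users, there is a sequence of $s$ distinct open users, each within two arcs of $v$ or of an earlier member. When all out-degrees are at most $\Delta$, the probability that this happens for some $v$ is at most
$$2N\big(s(\Delta+1)^2\big)^sN^{-cs/3}=o(1).$$
So w.h.p. every set $W(v)$ contains fewer than $s$ users.

*The algorithm.* For each set $T$ of at most $2s$ open users, form a system $\Sigma(T)$ as follows. Its unknowns are vectors $y_v$ for the users in $T$ and for all open items. Vertices that are not open have $y_v=x_v$. The equations are $\langle y_u,y_i\rangle=M_{ui}$ for all edges of $G_t$, except those at open users outside $T$.

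The algorithm lists an entry $(u,i)$ if $\langle y_u,y_i\rangle$ is constant on the solutions of some $\Sigma(T)$ in which $y_u$ is defined.

*Running time.* There are polynomially many sets $T$. Fix $T$ and $(u,i)$. For an open item $j\ne i$, the equations are linear in $y_j$. Those with known coefficients reduce to at most $r$ equations, and there are at most $2s$ others. Their solvability is an equality of the ranks of two matrices of bounded size, which is a Boolean condition on their minors.

Eliminating every such $y_j$ leaves $O(I)$ polynomials of bounded degree in $O(1)$ variables. Renegar's theorem tests constancy and finds the value in polynomial time.

*Listed entries are determined.* By Lemma 1, every completion gives a solution of every system $\Sigma(T)$.

*Determined entries are listed.* First let $t_0\le t\le t_1$, and suppose that $(u,i)$ is determined. Put $W=W(u)\cup W(i)$, and let $T$ be the set of users in $W$. Take any solution $y$ of $\Sigma(T)$. Keep its vectors on $W$, and give every other vertex its true vector. We claim that the result is a completion.

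An edge with no end in $W$ is satisfied by the true vectors. An edge with both ends in $W$ is satisfied because its equation belongs to $\Sigma(T)$. The same holds for an edge from $W$ to a vertex that is not open.

It remains to consider an edge from $v\in W$ to an open vertex $v'\notin W$. There is no arc $v\to v'$, so $v'\notin\Gamma$. Hence $v'\notin S_v$, which means that $x_{v'}\in\Pi_v$. The equations between $v$ and $H$ belong to $\Sigma(T)$, and they force $y_v-x_v$ to be orthogonal to $\Pi_v$. Therefore
$$\langle y_v,x_{v'}\rangle=\langle x_v,x_{v'}\rangle,$$
and the claim follows.

Since $(u,i)$ is determined, $\langle y_u,y_i\rangle=M_{ui}$ for every solution of $\Sigma(T)$. So the entry is listed.

By Lemmas 2 and 11, w.h.p. all entries are determined at time $t_1$, and hence all are listed at that time. Later rankings only add equations to the systems. This covers all $t>t_1$. ■

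*Proof of Theorem 2:* Lemmas 2 and 11 show that w.h.p. $M$ becomes determined exactly at time $\tau$. To recover it, run the algorithm of Theorem 1 with $\zeta=1/4$ and $t=\tau$, taking for $t_0$ the largest number $2^j\le\tau$ with $j\in\mathbb Z$. W.h.p. $t_0$ is one of the at most four such numbers in $[t_*/4,2t_*]$. For each of them, Theorem 1 holds simultaneously for all $t\ge t_0$. A union bound finishes the proof. ■

## X. CONCLUSIONS

For ranking matrices of fixed rank, we have found the number of random rankings that each individual matrix requires, and shown that a polynomial-time algorithm attains it. As with graph connectivity, the last obstruction is a single vertex. From any fixed fraction of the threshold time onward, the algorithm also finds every individual ranking that the data determine.

The results concern exact rankings and fixed rank. The exponent of the running time depends on $r$ and $\zeta$, and we have not tried to make the algorithm practical. We do not know whether Theorem 1 extends, for every matrix, to all times at which $t\min(w_U,w_I)$ exceeds a large constant. Theorem 3 establishes this at each such time for $\delta$-spread matrices with $\delta$ fixed.
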